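\documentclass[10pt]{amsart}

\usepackage{enumerate,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainresult}{Theorem \ref{main}}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[The Lipschitz constant of a single node with delay line]{No o-Minimal Formula for the Lipschitz Constant of a Single Nonlinear Node with Delay Line of Length at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a contracting reservoir made of one non-affine Lipschitz node and a delay line of length $N\geq3$. We show that its best $\ell^2$ Lipschitz constant, over real inputs of all lengths, is not definable in any o-minimal structure as a function of the feedback gain and the weights. For $\tanh$ and odd $N\geq5$, the same holds at every fixed gain in $(0,1)$. For monotone nonlinearities, small gains and an open set of weights, we bound the excess over the linear gain from both sides in terms of rational approximations to the peak frequency.
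\end{abstract}

\maketitle

\section{Introduction}

A reservoir computer can be built from one nonlinear node whose output returns to it through a delay line~\cite{appeltant}. DiMarco \cite[Theorem 3.5]{dimarco} bounded the $\ell^2$ Lipschitz constant of its input $\mapsto$ output map when the nonlinearity $f$ is $L$-Lipschitz and the feedback gain satisfies $\alpha L<1/\sqrt2$. That bound grows with the length $M$ of the input, and its author notes that it is crude. The classical small gain argument~\cite{zames} removes $M$ and needs only $\alpha L<1$. Finer bounds for systems of this type come from semidefinite programs~\cite{fazlyab,revay,wang}, and gains of switched linear systems can be approximated to any accuracy by computations of growing size~\cite{philippe}. For the robustness of continuous-time delay reservoirs, see~\cite{clabaut}.

One might expect these improvements to end, for so simple a system, in a formula for the best constant $\Lambda$ that is valid for all $M$. We show that they cannot. A \emph{closed form} will mean a function definable in an o-minimal structure. This covers expressions in algebraic operations, $\exp$, $\log$ and maxima over frequencies, as well as values of semidefinite programs of fixed size (Subsection \ref{closed}).

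\begin{mainresult}
Let $f$ be Lipschitz and not affine, and let $w\in\R^N$ denote the weights.
\begin{enumerate}[(a)]
\item If $N\geq3$, then $(\alpha,w)\mapsto\Lambda$ has no closed form, even when $\alpha$ is confined to an arbitrarily short interval $(0,\alpha_0)$.
\item Suppose the difference quotients of $f$ have infimum $0$, as for $\tanh$ and $\max(x,0)$, and $N\geq5$ is odd. Then for every fixed $\alpha$ with $0<\alpha L<1$, the function $w\mapsto\Lambda$ has no closed form.
\end{enumerate}
\end{mainresult}

Section \ref{bounds} measures the obstruction for a class of nonlinearities that includes all non-affine monotone Lipschitz functions. For small $\alpha$ and an open set of weights, the relative excess of $\Lambda$ over the linear gain is bounded above and below by expressions of the form $\alpha^2/q$. Here $q$ is the least denominator of a sufficiently good rational approximation to the peak frequency divided by $\pi$. Two lower bounds follow. For $w=(2,1,-1)$, every closed-form upper bound on $\Lambda$ has relative error at least $c\alpha^{5/2}$ for most small $\alpha$. Along a segment of weights, approximating $\Lambda$ within $\varepsilon$ at the worst gain takes an algebraic curve of degree $\asymp\varepsilon^{-1/2}$, which is what linear interpolation achieves. Section \ref{noformula} proves Theorem \ref{main}.

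The closest earlier results are Kozyakin's: stability of all products of a finite set of matrices is not a semialgebraic property~\cite{koz90}, nor an o-minimal one~\cite{koz03}. Ahmadi and Jungers~\cite{ahmadi} deduce that Lyapunov certificates have unbounded complexity. We borrow from this work both the notion of closed form and the idea of playing a rotation against a switching pattern. There the matrices are designed for the purpose. Here the architecture is prescribed, the system always contracts, and in part (b) only the readout varies. The locking onto rational frequencies that we find resembles that of the Frenkel--Kontorova model~\cite{aubry}.

\section{Preliminaries}

\subsection{Notation and definitions}

Let $\alpha,\beta\in(0,1)$. We use the reservoir of \cite[Definition 2.1]{dimarco}, written in terms of its first node.

\begin{definition}
Given an input $u\in\R^M$ and weights $w\in\R^N$, put $x(t)=0$ for $t\leq0$ and
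\[
x(t)=f(\alpha x(t-N)+\beta u(t)),\qquad y_u(t)=\sum_{k=1}^Nw_k\,x(t-k+1)\qquad(1\leq t\leq M).
\]
Let $\Lambda_M$ be the least constant with $\|y_u-y_v\|\leq\Lambda_M\|u-v\|$ for all $u,v\in\R^M$, and let $\Lambda=\sup_M\Lambda_M$.
\end{definition}

Here $\|\cdot\|$ is the $\ell^2$ norm in time. Sequences are real unless stated otherwise, and $A\asymp B$ means that each side is at most a constant times the other.

Throughout, $f$ is Lipschitz and not affine. Of the infimum and supremum of its difference quotients, let $\lambda$ be the one of larger modulus (the positive one in a tie), and write the other as $\kappa\lambda$. Then $L=|\lambda|$ and $-1\leq\kappa<1$. Monotone functions have $\kappa\geq0$, $\tanh$ has $\kappa=0$, and $\sin$ has $\kappa=-1$. We always assume $\alpha L<1$.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\ \hline\hline
$a=\alpha\lambda$ & loop gain\\ \hline
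$(Sz)_t=z_{t-1}$ & unit delay\\ \hline
$W(\zeta)=\sum_kw_k\zeta^{k-1}$ & readout polynomial\\ \hline
$\Gamma=\Lambda/(\beta L)$ & normalized Lipschitz constant\\ \hline
$G=\max_\phi|W(e^{i\phi})|/|1-ae^{iN\phi}|$ & the same quantity for the linear node $x\mapsto\lambda x$\\ \hline
$\Delta=\Gamma/G-1$ & relative excess, for $w\neq0$\\ \hline
\end{tabular}
\end{center}

\noindent A polynomial acts on sequences through $S$, so that $Wz$ means $W(S)z$.

\subsection{Closed forms}\label{closed}

An expansion of the real field is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. Real parameters are allowed. A function \emph{has a closed form} if it is definable in some such expansion. Definability is preserved by quantifying over real variables, and hence by suprema and limits. A definable function of one variable is piecewise monotone and continuous, with finitely many pieces \cite[Chapter 3]{dries}.

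The real field with $\exp$ and all restricted analytic functions is o-minimal~\cite{miller}. Thus $G$ has a closed form. So does the value of any semidefinite program of fixed size whose data are semialgebraic in $(\alpha,w)$. Suprema over the integers and the sine on all of $\R$ are not allowed.

\subsection{Switching the slope}

The reduction of a Lipschitz constant to extreme slopes is standard; see, for example,~\cite{combettes}. For $z\in\ell^2(\Z)$ put
\[
\mathcal C(z)=\sum_t\min\{(\xi-az_{t-N})^2:\ \xi\in\R,\ z_t\in\{\xi,\kappa\xi\}\}.
\]

\begin{fact}\label{variational}
We have $(1-|a|)^2\|z\|^2\leq\mathcal C(z)\leq\|z-aS^Nz\|^2$ and
\[
\Gamma^2=\sup_{z\neq0}\|Wz\|^2/\mathcal C(z).
\]
\end{fact}

\begin{proof}
For $d\in[\kappa,1]^\Z$ and $\tilde u\in\ell^2$, the equation
\begin{equation}\label{switched}
z_t=d_t(az_{t-N}+\tilde u_t)
\end{equation}
has a unique solution in $\ell^2$. Put $J(d)\tilde u=Wz$. The compression $J_M(d)$ of $J(d)$ to $[1,M]$ depends only on $d_1,\dots,d_M$ and is affine in each of them. Its norm is therefore largest at a point of $\{\kappa,1\}^M$.

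The difference of two trajectories solves \eqref{switched} with $\tilde u=\lambda\beta(u-v)$, where $\lambda d_t$ is a difference quotient of $f$. Hence $\Lambda_M\leq\beta L\max_d\|J_M(d)\|$. Conversely, let $d\in\{\kappa,1\}^M$. Since $f$ is the integral of $f'$, there are points $\xi_t$ at which $f'$ exists and is as close to $\lambda d_t$ as we wish. Choose $u(1),u(2),\dots$ in turn so that the argument of $f$ at time $t$ is $\xi_t$. The derivative of $u\mapsto y_u$ at this input is close to $\lambda\beta J_M(d)$, so equality holds.

The norm of $J(d)$ is the supremum of the norms of its compressions to finite intervals. Thus $\Gamma=\sup\{\|J(d)\|:d\in\{\kappa,1\}^\Z\}$. Finally, $\mathcal C(z)$ is the least value of $\|\tilde u\|^2$ for which \eqref{switched} holds with some such $d$. The bounds on $\mathcal C$ follow from $|z_t|\leq|az_{t-N}|+|\tilde u_t|$ and from the choice $d\equiv1$.
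\end{proof}

In particular we recover the small gain bounds
\begin{equation}\label{smallgain}
G\leq\Gamma\leq\frac{\max_\phi|W(e^{i\phi})|}{1-\alpha L}\leq\frac{\sqrt N\,|w|}{1-\alpha L}.
\end{equation}
If $N\leq2$ and $\lambda>0$, the first two inequalities are equalities and $\Gamma=\sum_k|w_k|/(1-\alpha L)$. So the hypothesis $N\geq3$ in Theorem \ref{main}(a) cannot be dropped.

\section{Two-sided bounds on input $\mapsto$ output error}\label{bounds}

In this section $\kappa>-1$. The worst signal for a linear node is a sinusoid. A nonlinear node does a little better by changing slope whenever a sample of that sinusoid is close to zero. How often this can be arranged is a question of rational approximation.

\begin{definition}
The weights $w$ are \emph{regular} if $|W(e^{i\phi})|^2$ attains its maximum on $[0,\pi]$ at a single point $\theta_0$, its second derivative there is negative, and $\sin N\theta_0\neq0$. For $s>0$ put
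\[
Q(\theta,s)=\min\{q\in\Z_{\geq1}:\ |\sin q\theta|\leq s\sqrt q\}.
\]
\end{definition}

Regular weights form an open set. Our examples are $w(\tau)=(2,\tau,-1,0,\dots,0)$ with $N\geq3$ and $0\leq\tau\leq1$, for which
\begin{equation}\label{example}
|W(e^{i\phi})|^2=9+\tau^2+2\tau\cos\phi-8\cos^2\phi,\qquad\cos\theta_0=\tau/8.
\end{equation}
For $\tau=1$ the number $2\cos\theta_0=1/4$ is not an algebraic integer. Hence $\theta_0/\pi$ is irrational and $w(1)$ is regular.

\begin{fact}\label{sampling}
Let $0<s\leq1$, let $Z\in\ell^2(\Z)$ be complex, and put $\eta_t=Z_{t+1}-e^{i\theta}Z_t$. If $|\im Z_t|\leq\frac s4|Z_t|$ for all $t$ in a set $T$, then
\[
\sum_{t\in T}|Z_t|^2\leq\frac{2\|Z\|^2}{Q(\theta,s)}+\frac{7\|\eta\|^2}{s^2}.
\]
\end{fact}

\begin{proof}
Write $Q=Q(\theta,s)$ and note that $Q\leq2s^{-2}$. For $t\in T$ let $t+k$ be the next element of $T$, with $k=\infty$ if there is none. The intervals $I=[t,t+k)$ are disjoint.

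Suppose $k\geq Q$. For $0\leq j<Q$ we have $|Z_t|\leq|Z_{t+j}|+\sum_{0\leq n<Q}|\eta_{t+n}|$. Squaring and averaging over $j$ gives
\[
|Z_t|^2\leq\frac2Q\sum_I|Z_n|^2+\frac4{s^2}\sum_I|\eta_n|^2.
\]

Suppose $k<Q$. Write $Z_{t+k}=e^{ik\theta}Z_t+\rho$, so that $|\rho|^2\leq k\sum_I|\eta_n|^2$. Since $|\sin|$ is subadditive,
\[
s\sqrt k\,|Z_t|\leq|\sin k\theta|\,|Z_t|\leq|\im Z_t|+|\im(e^{ik\theta}Z_t)|\leq\tfrac s2|Z_t|+\tfrac54|\rho|.
\]
Hence $|Z_t|^2\leq7s^{-2}\sum_I|\eta_n|^2$. Now sum over $t\in T$.
\end{proof}

\begin{theorem}\label{diophantine}
Let $\kappa>-1$ and let $w^0$ be regular. There are $c,C>0$, depending only on $f$ and $w^0$, with the following property. If $0<\alpha<c$ and $|w-w^0|<c$, then the maximum defining $G$ is attained at a unique $\theta\in[0,\pi]$, and
\[
\frac{c\,\alpha^2}{Q(\theta,c\alpha)}\leq\Delta\leq\frac{C\alpha^2}{Q(\theta,C\alpha)}.
\]
\end{theorem}

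\begin{remark}\label{rational}
If $\theta/\pi$ is a reduced fraction with denominator $q$, then $\Delta\geq c\alpha^2/q$. If also $C\alpha q^{3/2}\leq1$, then $\Delta\leq C\alpha^2/q$, because $|\sin k\theta|\geq2/q$ for $0<k<q$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{diophantine}]
Both inequalities survive decreasing $c$ and increasing $C$. The numbered constants below do not depend on $c$ or $C$.

\begin{enumerate}[(I)]
\item \emph{Reduction.} By regularity, the maximizer $\theta$ is unique, nondegenerate and analytic in $(a,w)$ near $(0,w^0)$. Both $\sin\theta$ and $\sin N\theta$ stay away from $0$. So, uniformly for $\phi\in[0,\pi]$,
\[
P(\phi):=|1-ae^{iN\phi}|^2-G^{-2}|W(e^{i\phi})|^2\asymp(\cos\phi-\cos\theta)^2.
\]
For $z\in\ell^2$ put $Z_t=(e^{i\theta}z_t-z_{t-1})/\sin\theta$. Then $\im Z_t=z_t$, $\|Z\|\asymp\|z\|$, and
\[
\eta_t:=Z_{t+1}-e^{i\theta}Z_t=\frac{e^{i\theta}}{\sin\theta}\,(z_{t+1}-2z_t\cos\theta+z_{t-1}).
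\]
By Parseval's identity,
\begin{equation}\label{stiff}
\mathcal P(z):=\|z-aS^Nz\|^2-G^{-2}\|Wz\|^2\asymp\|\eta\|^2.
\end{equation}

Let $b_t\geq0$ be $(z_t-az_{t-N})^2$ minus the $t$th term of $\mathcal C(z)$, and let $\mu=(1-\kappa)/(1+\kappa)$. The identity
\[
(\kappa\xi-h)^2-(\xi-h)^2=(1-\kappa)\,\xi\,(2h-(1+\kappa)\xi),
\]
with $h=az_{t-N}$, shows that
\begin{align}
&b_t\leq\mu a^2z_{t-N}^2,\quad\text{with equality if }z_t=\tfrac{\kappa}{1+\kappa}az_{t-N},\label{b1}\\
&b_t=0\quad\text{unless }|z_t|\leq\tfrac2{1+\kappa}|az_{t-N}|.\label{b2}
\end{align}
Since $G^{-2}\|Wz\|^2-\mathcal C(z)=\sum_tb_t-\mathcal P(z)$, Fact \ref{variational} and \eqref{smallgain} give
\[
\Delta\asymp E:=\sup_{\|z\|=1}\Big(\sum_tb_t-\mathcal P(z)\Big)\geq0.
\]

\item \emph{The lower bound.} Let $s=c\alpha$ and $q=Q(\theta,s)$. Let $p$ be an integer nearest to $q\theta/\pi$ and put $\phi=\pi p/q$. Then $|\phi-\theta|\leq\pi s/(2\sqrt q)$. Consider
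\[
z_t=\sin t\phi-\tfrac{\kappa}{1+\kappa}\,a\sin(t+N)\phi.
\]
For small $\alpha$ this is a sinusoid with amplitude between $1/2$ and $2$. It meets the equality condition of \eqref{b1} at $t=0$. Since $z_{t+q}=(-1)^pz_t$, we get $b_t=\mu a^2\sin^2N\phi$ at every multiple of $q$. Truncating $z$ to longer and longer intervals gives
\[
E\geq\frac{\mu a^2\sin^2N\phi}{2q}-P(\phi)\geq\frac{c_1\alpha^2-C_1s^2}{q}.
\]
For small $c$ this is at least $c_1\alpha^2/(2q)$.

\item \emph{The upper bound.} Let $\|z\|=1$ and $\sigma_t=\sum_{j=1}^N|\eta_{t-j}|$, so that $|z_{t-N}|\leq|Z_t|+\sigma_t$. Let $T$ be the set of times with $b_t>0$ and $\sigma_t\leq|Z_t|$. By \eqref{b1}, $b_t\leq4\mu a^2|Z_t|^2$ on $T$ and $b_t\leq4\mu a^2\sigma_t^2$ elsewhere. By \eqref{b2}, Fact \ref{sampling} applies to $T$ with $s=C\alpha$, provided $C$ is large and $\alpha\leq1/C$. Hence
\[
\sum_tb_t\leq\frac{C_2\alpha^2}{Q(\theta,C\alpha)}+C_2(\alpha^2+C^{-2})\|\eta\|^2.
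\]
For large $C$ the last term is at most $\mathcal P(z)$, by \eqref{stiff}. So $E\leq C_2\alpha^2/Q(\theta,C\alpha)$.\qedhere
\end{enumerate}
\end{proof}

As the gain changes, the peak frequency moves through rational and irrational multiples of $\pi$, and $\Delta$ oscillates. Say that a property holds for \emph{most small} $\alpha$ if the proportion of $[A,2A]$ on which it fails tends to $0$ with $A$.

\begin{corollary}\label{oscillation}
Let $\kappa>-1$, $N\geq3$ and $w=(2,1,-1,0,\dots,0)$. There is $c'>0$ such that:
\begin{enumerate}[(i)]
\item $\Delta\geq2c'\alpha^{5/2}$ along a sequence $\alpha\to0$.
\item For each $\gamma<8/3$, we have $\Delta\leq\alpha^\gamma$ for most small $\alpha$.
\item If $F(\alpha)$ has a closed form and $F\geq\Lambda$ for all small $\alpha$, then $F\geq(1+c'\alpha^{5/2})\Lambda$ for most small $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
The peak frequency solves
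\[
\frac{d}{d\theta}\log|W(e^{i\theta})|^2=\frac{2aN\sin N\theta}{|1-ae^{iN\theta}|^2}.
\]
Since $\sin N\theta_0\neq0$, we have $d\theta/d\alpha\neq0$ at $\alpha=0$.

(i) The continued fraction convergents $p/q$ of $\theta_0/\pi$ lie within $q^{-2}$ of it, on alternate sides. So infinitely many of them equal $\theta/\pi$ for some $0<\alpha=O(q^{-2})$. Apply Remark \ref{rational}.

(ii) We may assume $\gamma>2$. If $\alpha\in[A,2A]$ and $\Delta>\alpha^\gamma$, then $Q(\theta,C\alpha)\leq H:=CA^{2-\gamma}$. So $\theta/\pi$ is within $O(A/\sqrt q)$ of a reduced fraction with denominator $q\leq H$. All fractions that arise in this way lie within $O(A)$ of $\theta_0/\pi$. List their denominators as $q_1\leq\dots\leq q_n$.

As $A\to0$ we have $q_1\to\infty$, because $\theta_0/\pi$ is irrational. Distinct fractions with denominators at most $q$ differ by at least $q^{-2}$, so $j-1=O(Aq_j^2)$ and $n-1=O(AH^2)$. The exceptional proportion of $[A,2A]$ is therefore at most a constant times
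\[
\sum_jq_j^{-1/2}\leq q_1^{-1/2}+O\big(A^{1/4}(n-1)^{3/4}\big)=o(1)+O(A^{4-3\gamma/2})=o(1).
\]

(iii) The set of $\alpha$ with $F\geq(1+2c'\alpha^{5/2})\beta LG$ is definable. By (i) it accumulates at $0$, so it contains an interval $(0,\alpha_0)$. Now use (ii) with $\gamma=13/5$.
\end{proof}

We next ask how complicated an approximate formula must be. Let $N=3$ and $w=(2,\tau,-1)$. Say that a continuous function on $[0,1]$ has \emph{degree at most} $D$ if a nonzero polynomial of degree at most $D$ vanishes on its graph. Let $D(\varepsilon)$ be the least $D$ such that, for each $\alpha$ with $\alpha L\leq1/2$, some function of degree at most $D$ is uniformly within $\varepsilon$ of $\tau\mapsto\Gamma$.

\begin{corollary}\label{degree}
If $\kappa>-1$, then $D(\varepsilon)\asymp\varepsilon^{-1/2}$ as $\varepsilon\to0$.
\end{corollary}

\begin{proof}
By Fact \ref{variational}, $\Gamma$ is a norm in $w$. So $\tau\mapsto\Gamma$ is convex, and by \eqref{smallgain} it is Lipschitz uniformly in $\alpha$. Cut $[0,1]$ into $O(\varepsilon^{-1/2})$ intervals of length at most $\sqrt\varepsilon$, inside each of which the slope varies by at most $\sqrt\varepsilon$. Linear interpolation has error at most $\varepsilon$, and the product of the equations of its lines has degree $O(\varepsilon^{-1/2})$.

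For the lower bound, apply Theorem \ref{diophantine} with $w^0=w(1)$ and restrict $\tau$ to a short interval ending at $1$. For small $\alpha$ we have $G\geq1$, and by \eqref{example} $\theta/\pi$ moves monotonically across a fixed interval as $\tau$ varies. Fix an integer $l\geq4C/c$. For a large integer $H$ put
\[
\alpha=C^{-1}((2l+1)H)^{-3/2},\qquad h=c\alpha^2/H\asymp H^{-4}.
\]
The fixed interval contains $\asymp H^2$ Farey fractions of order $H$. At each of them $\Delta\geq h$, by Remark \ref{rational}. Between two neighbors $p/q$ and $p'/q'$ lies the reduced fraction
\[
\frac{lp+(l+1)p'}{lq+(l+1)q'}.
\]
Since $q+q'>H$, its denominator lies in $(lH,(2l+1)H]$. At this fraction Remark \ref{rational} gives $\Delta\leq h/4$.

Suppose $|F-\Gamma|\leq\varepsilon\leq h/4$, where $F$ is continuous and a polynomial $\Pi\neq0$ of degree $D$ vanishes on its graph. For each $y\in(h/2,3h/4)$, the function $F-(1+y)G$ has alternating signs at the points just described. It thus has at least $c''H^2$ zeros, for a constant $c''>0$. Since $\Pi$ does not vanish on an open set, we can choose $y$ so that $\Pi$ does not vanish identically on the graph of $(1+y)G$.

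The cubic
\[
G^2\big(1+a^2-2a(4x^3-3x)\big)-(9+\tau^2+2\tau x-8x^2)
\]
has the double root $x=\cos\theta$. Its discriminant is a polynomial of degree at most $8$ in $(\tau,G)$, and is nonzero when $G=0$. As $G$ is analytic in $\tau$, the graph of $(1+y)G$ lies on an irreducible curve of degree at most $8$, whose equation does not divide $\Pi$. B\'ezout's theorem gives $c''H^2\leq8D$. Finally, take the largest $H$ with $h\geq4\varepsilon$, so that $H\asymp\varepsilon^{-1/4}$.
\end{proof}

\section{Absence of a closed form}\label{noformula}

Section \ref{bounds} leaves out $f=\sin$, and it says nothing about a reservoir whose gain is fixed. We now treat these two situations.

\begin{theorem}\label{main}
Let $f$ be Lipschitz and not affine, and let $w\in\R^N$ denote the weights.
\begin{enumerate}[(a)]
\item If $N\geq3$, then $(\alpha,w)\mapsto\Lambda$ has no closed form, even when $\alpha$ is confined to an arbitrarily short interval $(0,\alpha_0)$.
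\item Suppose the difference quotients of $f$ have infimum $0$, as for $\tanh$ and $\max(x,0)$, and $N\geq5$ is odd. Then for every fixed $\alpha$ with $0<\alpha L<1$, the function $w\mapsto\Lambda$ has no closed form.
\end{enumerate}
\end{theorem}

\begin{remark}
Allowing the formula to involve $M$, as in \cite{dimarco}, does not help. The constants $\Lambda_M$ increase to $\Lambda$. A closed form in $(M,\alpha,w)$ that agreed with $\Lambda_M$ at every positive integer $M$ would be eventually monotone in $M$, and its limit would be a closed form for $\Lambda$.
\end{remark}

\subsection{Fixed feedback gain}

Under the hypotheses of (b) we have $\kappa=0$ and $0<a<1$. Put $g=a/(1-a)$ and $\nabla=1-S^N$. Then
\begin{equation}\label{cost0}
\mathcal C(z)=(1-a)^2\|z\|^2+a\|\nabla z\|^2-a^2\sum_{t:\,z_t=0}(\nabla z)_t^2.
\end{equation}
We shall choose weights with two competing peaks. The second peak helps when it sits on an odd harmonic of the first. The following estimate, in which $\partial=1-S$, controls the last sum in \eqref{cost0}.

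\begin{fact}\label{zeros}
For each $\varepsilon>0$ there are $c,C>0$, depending only on $a$ and $\varepsilon$, such that for all $z,v\in\ell^2(\Z)$ and $r=\partial z-v$,
\[
a\sum_{t:\,z_t=0}(\partial z)_t^2-(1-c)\|r\|^2\leq(g+\varepsilon)\sum_t|v_t(\partial v)_t|+C\|\partial v\|^2.
\]
\end{fact}

\begin{proof}
Choose $c>0$ so small that $1-2c>a$ and that $g'=a(1-2c)/(1-2c-a)$ satisfies $g'/(1-c^2)\leq g+\varepsilon$. By the Schwarz inequality,
\begin{equation}\label{schwarz}
a(x+y)^2\leq(1-2c)x^2+g'y^2.
\end{equation}
For a zero $t$ of $z$, let $s$ be the previous zero, or $-\infty$ if there is none. The intervals $I=(s,t]$ are disjoint, so it suffices to bound the sum of
\[
X_t:=a(\partial z)_t^2-(1-c)\sum_Ir_j^2\leq g'v_t^2-c\sum_Ir_j^2.
\]
If $v_t=0$, then $X_t\leq0$. Otherwise there are two cases.

First suppose $v_j/v_t>c$ for all $j\in I$. Then $I$ has finite length $n$, and $\sum_I(\partial z)_j=0$. The means of $r$ and $v$ over $I$ thus satisfy $\bar r=-\bar v$, whence $\sum_Ir_j^2\geq nc^2v_t^2$. If $n\geq g'c^{-3}$, this gives $X_t\leq0$. If $n<g'c^{-3}$, apply \eqref{schwarz} to $(\partial z)_t=(r_t-\bar r)+(v_t-\bar v)$. Since $(r_t-\bar r)^2\leq\sum_Ir_j^2$, we obtain
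\[
X_t\leq g'(v_t-\bar v)^2\leq g'n\sum_I(\partial v)_j^2.
\]
These zeros contribute $O(\|\partial v\|^2)$ in total.

Now suppose $v_j/v_t\leq c$ for some $j\in I$. Let $v_+$ and $v_-$ be the positive and negative parts of $v$. Between $j$ and $t$, one of the sequences $v_+^2$, $v_-^2$ increases by at least $(1-c^2)v_t^2$. So these zeros contribute at most $g+\varepsilon$ times the combined upward variation of the two sequences. Both tend to $0$ at $\pm\infty$, so their upward variation is half their total variation. It is therefore at most
\[
\frac12\sum_t(|v_t|+|v_{t-1}|)\,|(\partial v)_t|\leq\sum_t|v_t(\partial v)_t|+\frac12\|\partial v\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Implied constants may depend on every parameter except $\delta$.

\begin{enumerate}[(I)]
\item \emph{The weights.} Let $\omega=e^{2\pi i/N}$ and $k\in\R$. Let $V$ be the polynomial of degree less than $N$ with
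\[
V(\omega^{\mp1})=\pm i,\qquad V(\omega^{\mp2})=\pm ik,
\]
and with $V=0$ at the other $N$th roots of unity. Its coefficients are real and affine in $k$. Also $V(0)=0$, since the prescribed values sum to zero. For $\delta>0$ put
\[
R(\zeta)=1-\zeta^N-\delta V(\zeta),\qquad U(\zeta)=1-2\cos(2\pi/N)\zeta+\zeta^2.
\]
On the unit circle, $|1-\zeta^N|^2-|R|^2$ is a cosine polynomial of degree less than $N$ with coefficients $O(\delta)$. Fix $K>0$ and $m\in\R$. For small $\delta$ the right side of
\begin{equation}\label{weights}
|W|^2=(1-a)^2+a\big(|1-\zeta^N|^2-|R|^2-K\delta^3|U|^2-m\delta^3\big)
\end{equation}
is positive on the circle. By the Fej\'er--Riesz theorem, \eqref{weights} then has a solution $w\in\R^N$. Define
\[
\mathcal F(z)=a\sum_{t:\,z_t=0}(\nabla z)_t^2-\|Rz\|^2,\qquad
E_\delta=\sup_{\|z\|=1}\big(\delta^{-3}\mathcal F(z)-K\|Uz\|^2\big).
\]
By \eqref{cost0} and Fact \ref{variational}, a solution of \eqref{weights} has $\Gamma\leq1$ if and only if $E_\delta\leq m$.

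Equation \eqref{weights} is a finite system of polynomial equations in $(w,\delta,k,K,m)$. So if $w\mapsto\Lambda$ were definable in an o-minimal structure, the same would be true of
\[
\mathcal K=\Big\{k\in\R:\ \limsup_{\delta\to0}E_\delta\leq2g/\pi\ \text{ for some }K>0\Big\}.
\]
We show that $\mathcal K$ contains every even integer and omits every positive integer $k\equiv N+2\pmod{2N}$. Such a set is not a finite union of points and intervals.

\item \emph{Averaging.} Let $k$ be even and $\|z\|=1$. Put $r=Rz$ and $v=\delta Vz$. Then $\nabla z=r+v$ and $\nabla v=\delta Vr+\delta^2V^2z$. Apply Fact \ref{zeros} on each residue class modulo $N$. The error terms are $O(\delta^2\|r\|+\delta^2\|r\|^2+\delta^4)$, so for small $\delta$,
\begin{equation}\label{Fbound}
\mathcal F(z)\leq(g+\varepsilon)\delta^3\sum_t|(Vz)_t(V^2z)_t|-\tfrac c2\|r\|^2+O(\delta^4).
\end{equation}
We seek a positive upper bound for $E_\delta$, so we may assume $\mathcal F(z)\geq0$. Then $\|r\|=O(\delta^{3/2})$ and $\|\nabla z\|=O(\delta)$.

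Cut $z$ into blocks $\mathbf z_j=(z_{Nj},\dots,z_{Nj+N-1})$. Let $\mathbf V$ and $\mathbf U$ be the matrices obtained by substituting the cyclic shift of $\R^N$ into $V$ and $U$. Errors in this paragraph are measured in $\ell^2$ over $j$. Since $\|\nabla z\|=O(\delta)$, the blocks of $Vz$, $V^2z$ and $Uz$ equal $\mathbf V\mathbf z_j$, $\mathbf V^2\mathbf z_j$ and $\mathbf U\mathbf z_j$ up to $O(\delta)$. The equation $\nabla z=r+v$ now gives $\mathbf z_j=e^{\delta\mathbf V}\mathbf z_{j-1}+O(\delta^{3/2})$. The matrix $\mathbf V$ is skew-symmetric, so
\[
\mathbf z_{j+n}=e^{n\delta\mathbf V}\mathbf z_j+O(\delta^{1/2})\qquad(0\leq n\leq2\pi/\delta).
\]

For $x\in\R^N$ put
\[
\Phi(x)=\sum_l|(\mathbf Vx)_l(\mathbf V^2x)_l|,\qquad
\overline\Phi(x)=\frac1{2\pi}\int_0^{2\pi}\Phi(e^{s\mathbf V}x)\,ds.
\]
We have $|\Phi(x)-\Phi(y)|=O((|x|+|y|)|x-y|)$. Averaging the identity $\sum_j\Phi(\mathbf z_j)=\sum_j\Phi(\mathbf z_{j+n})$ over $n$ therefore gives $\sum_j\Phi(\mathbf z_j)=\sum_j\overline\Phi(\mathbf z_j)+O(\delta^{1/2})$. Insert this in \eqref{Fbound}, let $\delta\to0$, and then let $\varepsilon\to0$. The result is
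\begin{equation}\label{averaged}
\limsup_{\delta\to0}E_\delta\leq\max\Big\{0,\ \max_{|x|=1}\big(g\overline\Phi(x)-K|\mathbf Ux|^2\big)\Big\}.
\end{equation}

\item \emph{Even integers belong to $\mathcal K$.} Write $x=x'+x''$ with $x'\in\ker\mathbf U$ and $x''\perp\ker\mathbf U$. Then $|\mathbf Ux|\asymp|x''|$. The coordinates of $e^{s\mathbf V}x'$ are $A\sin(s+\psi+2\pi l/N)$ for some $A$ and $\psi$, and $|x'|^2=NA^2/2$. Hence $\overline\Phi(x')=\frac2\pi|x'|^2$.

Suppose $|x'|=1$ and $x''$ is small. Each function $y_l(s)=(\mathbf Ve^{s\mathbf V}x)_l$ is $2\pi$-periodic and $C^2$-close to a sinusoid. Its only critical points in a period are a positive maximum and a negative minimum, both nondegenerate. Therefore
\[
\int_0^{2\pi}|y_l(s)\,y_l'(s)|\,ds=(\max y_l)^2+(\min y_l)^2,
\]
and $\overline\Phi$ is smooth near $x'$ by the implicit function theorem.

Because $k$ is even, $-e^{\pi\mathbf V}(x'+x'')=x'-x''$. So $\overline\Phi(x'+x'')=\overline\Phi(x'-x'')$, and the Taylor expansion in $x''$ has no linear term. By compactness and homogeneity,
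\[
\overline\Phi(x)\leq\tfrac2\pi|x'|^2+O(|x''|^2)\qquad\text{for all }x\in\R^N.
\]
For large $K$, the right side of \eqref{averaged} is thus at most $2g/\pi$.

\item \emph{Positive integers $k\equiv N+2\pmod{2N}$ do not.} Such a $k$ is odd, and $k\equiv2\pmod N$. Fix $\varepsilon>0$ and put
\[
h(\psi)=\sin\psi+\varepsilon\sin k\psi,\qquad\psi_t=(2\pi+\delta)t/N,\qquad z^0_t=h(\psi_t).
\]
The estimates below are uniform in $t$. By the choice of $V$ we have $(Vz^0)_t=h'(\psi_t)+O(\delta)$. Also $(\nabla z^0)_t=\delta h'(\psi_t)+O(\delta^2)$. Hence $(Rz^0)_t=O(\delta^2)$.

Call $t$ \emph{marked} if $\psi_t\in\pi\Z+[0,\delta)$. In each residue class modulo $N$, marked times are $\pi/\delta+O(1)$ steps apart, and they have density $\delta/\pi$ in $\Z$. At a marked time, $z^0_t$ and $z^0_{t-N}$ are $O(\delta)$. Since $k$ is odd, $|h'(\psi_t)|=1+k\varepsilon+O(\delta)$ there.

For every marked $t$ set
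\[
z_t=0,\qquad z_{t-N}=-\delta h'(\psi_t)/(1-a).
\]
Define $z$ elsewhere by interpolating $z-z^0$ linearly along each residue class. Then $z-z^0=O(\delta)$ everywhere, and $\nabla(z-z^0)=O(\delta^2)$ at unmarked times. So $(Rz)_t=O(\delta^2)$ at unmarked times. At marked times,
\[
(\nabla z)_t=\frac{\delta h'(\psi_t)}{1-a},\qquad(Rz)_t=g\delta h'(\psi_t)+O(\delta^2),
\]
and therefore $a(\nabla z)_t^2-(Rz)_t^2=g\delta^2(1+k\varepsilon)^2+O(\delta^3)$. Any other zeros of $z$ only increase $\mathcal F$.

Over long intervals, the mean of $z_t^2$ is $(1+\varepsilon^2)/2+O(\delta)$ and the mean of $(Uz)_t^2$ is at most $8\varepsilon^2+O(\delta)$. Truncating $z$ to such intervals gives
\[
\liminf_{\delta\to0}E_\delta\geq\frac{(2g/\pi)(1+k\varepsilon)^2-16K\varepsilon^2}{1+\varepsilon^2}.
\]
For any $K$, this exceeds $2g/\pi$ when $\varepsilon$ is small. So $k\notin\mathcal K$.\qedhere
\end{enumerate}
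\end{proof}

\subsection{Sinusoidal $f$ and the case $\kappa=-1$}

When $\kappa=-1$ the node can reverse the sign of a perturbation at no cost. Arithmetic then appears already at first order in the gain. Put
\[
\mathcal M(\theta)=\max_\psi\ \lim_{H\to\infty}\frac1H\sum_{t=0}^{H-1}|\cos N\theta-\cos(2t\theta+\psi)|.
\]
The limit is uniform in $\psi$, by periodicity or by equidistribution.

\begin{fact}\label{sine}
Let $\kappa=-1$, let $w$ be regular, and put $B=|W(e^{i\theta_0})|$. Then
\[
\Gamma=B\big(1+a\mathcal M(\theta_0)+o(a)\big)\qquad\text{as }\alpha\to0.
\]
\end{fact}

\begin{proof}
Here $a>0$ and $\mathcal C(z)=\sum_t(|z_t|-a|z_{t-N}|)^2$. Define $Z$, $\eta$ and $\mathcal P$ as in \eqref{stiff}, but for zero gain and $\theta=\theta_0$; that estimate does not involve $\kappa$. With $Y(z)=\sum_t|z_tz_{t-N}|$, Fact \ref{variational} reads
\begin{equation}\label{ratio}
\frac{\Gamma^2}{B^2}=\sup_{\|z\|=1}\frac{1-\mathcal P(z)}{1+a^2-2aY(z)}.
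\end{equation}
Note that
\[
2\sin(t\theta+\psi)\sin((t-N)\theta+\psi)=\cos N\theta-\cos(2t\theta+2\psi-N\theta).
\]
So long normalized truncations of a sinusoid of frequency $\theta$ and suitable phase have $\mathcal P\to0$ and $Y\to\mathcal M(\theta)$. This gives the lower bound.

Since $0\leq Y\leq1$, only sequences with $\mathcal P(z)=O(a)$ matter in \eqref{ratio}. For these $\|\eta\|=O(a^{1/2})$. Fix $H$. For $-N\leq j<H$ we have $z_{t+j}=\im(e^{ij\theta}Z_t)$, up to an error $O_H(a^{1/2})$ in $\ell^2$ over $t$. Consequently
\begin{align*}
Y(z)-\mathcal M(\theta)&=\sum_t\frac1H\sum_{j=0}^{H-1}\big(|z_{t+j}z_{t+j-N}|-\mathcal M(\theta)z_{t+j}^2\big)\\
&\leq\varepsilon_H\|Z\|^2+O_H(a^{1/2}).
\end{align*}
Here $\varepsilon_H\to0$ as $H\to\infty$, because the averages for a sinusoid converge uniformly in its phase. Letting $a\to0$ and then $H\to\infty$ gives the upper bound.
\end{proof}

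\begin{proof}[Proof of Theorem \ref{main}(a)]
If $\kappa>-1$, a closed form for $\Lambda$ would contradict Corollary \ref{oscillation}(iii) with $F=\Lambda$. Let $\kappa=-1$. By Fact \ref{sine} and \eqref{example}, a closed form for $\Lambda$ would give one for $\tau\mapsto\mathcal M(\arccos(\tau/8))$ near $\tau=1$.

For irrational $\theta/\pi$, the number $\mathcal M(\theta)$ equals
\[
\overline{\mathcal M}(\theta)=\frac1{2\pi}\int_0^{2\pi}|\cos N\theta-\cos\psi|\,d\psi,
\]
which is continuous in $\theta$. If $\theta=\pi p/q$ in lowest terms and $\sin N\theta\neq0$, then $\mathcal M(\theta)$ is the maximum of
\[
\psi\mapsto\frac1q\sum_{j=0}^{q-1}|\cos N\theta-\cos(\psi+2\pi j/q)|.
\]
This function has mean $\overline{\mathcal M}(\theta)$. Each summand has a corner, and at every corner its derivative jumps upward, so the corners cannot cancel. The function is therefore not constant, and $\mathcal M(\theta)>\overline{\mathcal M}(\theta)$. Thus $\mathcal M$ has infinitely many discontinuities in every interval, whereas a closed form has only finitely many.
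\end{proof}

The oscillations found here are small. They limit exact formulas and highly accurate ones, and they do not rule out simple bounds that are sharp up to a constant factor. Like \cite[Theorem 3.5]{dimarco}, our results concern unrestricted real inputs. At a fixed gain, our argument uses $\kappa=0$ and a delay line long enough to carry two peaks, which leaves the following open.

\begin{question}
Does the conclusion of Theorem \ref{main}(b) hold for $f=\sin$, or for $f=\tanh$ with $N=3$?
\end{question}

\end{document}
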